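# Tight Generalization Bounds for Local Metric Learning on a Fixed Partition: A Two-Thirds Law under Weak Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptual color differences can be approximated by splitting the pairs of colors into $K+1$ regions and fitting one Mahalanobis matrix per region by regularized least absolute deviations. Perrot, Habrard, Muselet and Sebban bounded the generalization gap of this algorithm through uniform stability. Under weak regularization, however, even optimal stability bounds can overestimate the gap by a polynomial factor. In this paper, we determine its worst-case order for i.i.d. pairs in $\mathbb R^d$ and a partition fixed in advance. Let $s=n/(K+1)\ge1$ be the average sample size per region, and let $\kappa=D^2/(\Delta_{\max}\sqrt\lambda)$, where $D$ bounds the length of the pairs, $\Delta_{\max}$ bounds the target distances and $\lambda$ is the regularization parameter. The expected gap is at most a universal constant times
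$$\Delta_{\max}^2\min\Big\{\frac{\kappa^2}{s},\ \frac{\kappa}{\sqrt s},\ \Big(\frac{\kappa\sqrt d}{s}\Big)^{2/3}+\frac{\kappa\sqrt d}{s}\Big\}.$$
The first two rates are classical, while the third appears to be new. The bound also holds with high probability, after adding a sampling term that does not depend on $K$. When the regions contain pairs of every admissible length in $d$ orthogonal directions, we prove matching lower bounds in expectation and, for $s\ge2$, at every failure probability between $e^{-n}$ and $1/512$.

**Keywords:** Local metric learning, Generalization bounds, Uniform stability, Offset complexity

## 1 Introduction

Image segmentation and saliency detection both rely on a distance between colors that agrees with human perception. A single quadratic form on the RGB cube is too rigid for this purpose. Perrot, Habrard, Muselet and Sebban [16] therefore cluster the colors, learn one Mahalanobis matrix in each of $K$ clusters, and learn one more for the pairs that straddle two clusters. Their main theorem treats the regions as fixed. It bounds the difference between the true and empirical errors, with probability $1-\delta$, by a sum whose leading term has order
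$$\Big(\frac{KD^4+1}{\lambda}+\Delta_{\max}\frac{KD^2+1}{\sqrt\lambda}+(K+1)\Delta_{\max}^2\Big)\sqrt{\frac{\ln(4(K+1)/\delta)}{n}}.\tag{1}$$

The theory of uniform stability has since been made optimal [14, 15, 6]. Applied region by region, it improves (1) substantially, but it still charges $D^4/(\lambda n)$ to every region. This is costly when $\lambda$ is small, which is the regime where the regularizer does not shrink the learned distances. Moreover, the known lower bounds concern the worst stable algorithm, so they do not tell us whether this particular algorithm pays that price.

We show that it can pay much less. For i.i.d. pairs and a fixed partition, we make three contributions.

- First, we prove an inequality for random sums of positive semi-definite (PSD) quadratic forms (Lemma 1). The dimension enters it through $\sqrt d$, with no logarithm, although a metric has $d(d+1)/2$ parameters.

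- Second, we deduce a generalization bound in which each region pays the smallest of three prices (Theorem 1). Two of them are the stability and Rademacher rates. The third has exponent $2/3$ and can be polynomially smaller than both.

- Lastly, we show that no further improvement is possible in the worst case (Theorem 2). This requires regions that contain enough pairs (Definition 1) and, for the tail bound, $n\ge2(K+1)$ and $e^{-n}\le\delta\le1/512$. The upper and lower bounds then agree up to universal constants, jointly in all the parameters.

Section 2 reviews earlier guarantees. Section 3 recalls the algorithm and states the upper bound. Section 4 states the lower bound and compares the resulting rates with previous ones. All proofs are in the supplementary material that follows the references.

## 2 Related Work

### 2.1 Guarantees for metric learning

Generalization bounds for one global metric have been obtained from stability [9], from algorithmic robustness [3] and from uniform convergence [20]. The closest work to ours is [16], whose algorithm and sampling model we keep. Its proof applies the theorem of Bousquet and Elisseeff [4] in each region. It then compares the empirical and true masses of the regions with a multinomial inequality, as in the robustness framework [21]. This last step alone costs $\sqrt{K/n}$. Kawaguchi et al. [11] essentially replace $K$ in such arguments by the number of occupied cells, which does not help when every region receives data.

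### 2.2 Stability and localization

The tail bound of [4] was sharpened by Feldman and Vondrák [7] and by Bousquet, Klochkov and Zhivotovskiy [5]. Nguyen-Cung and Nguyen [14] removed the last logarithm: a $\gamma$-uniformly stable algorithm with loss in $[0,B]$ has gap $O(\gamma\ln(1/\delta)+B\sqrt{\ln(1/\delta)/n})$. A variance-sensitive version is given in [15], and matching lower bounds over all stable algorithms are given in [6, 15]. Each of these upper bounds is at least of order $\gamma$. Uniform convergence avoids $\gamma$, but pays either for the norm of the matrices [2] or for their number of parameters [8].

Our proof relies on localization [1]. Localizing through a strongly convex regularizer is due to Sridharan, Shalev-Shwartz and Srebro [18], and it recovers the stability rate. We use the offset symmetrization of Liang, Rakhlin and Sridharan [12]. Kanade, Rebeschini and Vaškevičius [10] combined empirical and population offsets and obtained exponential tails, and our Lemma D is a variant of their argument. What we add is a second offset, *linear* in the predicted squared distances, together with a sharp estimate of its effect. This estimate uses the square-root argument of Powers and Størmer [17] and a trace inequality of Tropp [19].

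## 3 Learning local metrics

We first fix the notation and recall the algorithm of [16], in any dimension $d$. Colors correspond to $d=3$. We then state our upper bound.

### 3.1 Setting

An example is a triplet $z=(x,x',\Delta E)$, where $x,x'\in\mathbb R^d$ and $\Delta E$ is the reference distance. The pairs $(x,x')$ are partitioned into measurable regions $C_0,\dots,C_K$. In [16], $C_j$ for $j\ge1$ holds the pairs inside cluster $j$, and $C_0$ holds the others. As in the analysis of [16], the partition does not depend on the training sample.

Fix positive numbers $\Delta_{\max},D_0,\dots,D_K$. A distribution $P$ of examples is *admissible* if, almost surely, $0\le\Delta E\le\Delta_{\max}$, and $\|x-x'\|\le D_j$ whenever $(x,x')\in C_j$. We write $p_j=P(C_j)$. The sample $T$ consists of $n$ i.i.d. examples from $P$, and $T_j$ is made of the $n_j$ examples falling in $C_j$.

### 3.2 Local metric learning algorithm

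The loss of a matrix $M\succeq0$ is $l(M,z)=\big|(x-x')^TM(x-x')-\Delta E^2\big|$.

> **Algorithm 1** (from [16], with the regions given).
> **Input:** the sample $T$ and parameters $\lambda_0,\dots,\lambda_K>0$.
> **Output:** $\hat{\mathbf M}=(\hat M_0,\dots,\hat M_K)$, where $\hat M_j=0$ if $n_j=0$, and otherwise
> $$\hat M_j=\arg\min_{M\succeq0}\ \frac1{n_j}\sum_{z\in T_j}l(M,z)+\lambda_j\|M\|_F^2 .$$

Let $J=J(z)$ be the region of $z$. The true and empirical errors of $\mathbf M=(M_0,\dots,M_K)$ are $\varepsilon(\mathbf M)=\mathbb E_{z\sim P}\,l(M_J,z)$ and $\hat\varepsilon_T(\mathbf M)=\frac1n\sum_{z\in T}l(M_J,z)$. We study the normalized gap $G$, in terms of one scale-free parameter $\kappa_j$ per region:
$$G=\frac{\varepsilon(\hat{\mathbf M})-\hat\varepsilon_T(\hat{\mathbf M})}{\Delta_{\max}^2},\qquad \kappa_j=\frac{D_j^2}{\Delta_{\max}\sqrt{\lambda_j}} .$$
In these units, the stability constant found in [16] is $2\kappa_j^2/n_j$. Weak regularization means large $\kappa_j$.

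### 3.3 Theoretical study

**Complexity bound per region.** In normalized units, a learned metric may predict a value of order $\kappa_j$ on one pair. Yet its predictions are nonnegative and their training average is at most 2. The next lemma turns this fact into a complexity bound. Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs.

**Lemma 1 (Complexity bound per region).** *Let $u_1,\dots,u_m\in\mathbb R^d$ satisfy $\|u_i\|^2\le\kappa$, where $\kappa>0$. Let $M^*\succeq0$ and $\alpha>0$. There are nonnegative functions $X,Y$ of the signs with*
$$\mathbb EX^2\le\frac{2\kappa^2d}{\alpha^2},\qquad\mathbb EY\le\alpha\sum_iu_i^TM^*u_i,$$
*such that, simultaneously for all $M\succeq0$,*
$$\sum_i\xi_i\,u_i^T(M-M^*)u_i\ \le\ 4\alpha\sum_iu_i^T(M+M^*)u_i+X\|M-M^*\|_F+Y .$$

The Cauchy–Schwarz inequality would give a coefficient of order $\kappa\sqrt m$ in front of $\|M-M^*\|_F$. The bound on $X$ does not depend on $m$.

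**Generalization bound for Algorithm 1.** Define the price of a region with expected sample size $s$, and the total price per example, by
$$\omega(\kappa,s)=\min\Big\{\kappa^2,\ \ \kappa\sqrt{1+s},\ \ (\kappa^2ds)^{1/3}+\kappa\sqrt d\Big\},\qquad\Psi(p)=\frac1n\sum_{j=0}^K\omega(\kappa_j,np_j).$$
Let also $v=1+\sum_jp_j\kappa_j$ and $L=1+\max_j\kappa_j$, so that $v\le L$. Our main result is the following.

**Theorem 1.** *Fix the regions and the parameters $\lambda_j$, and let $P$ be admissible. Then $|\mathbb EG|\le400\,\Psi(p)$. Moreover, for $\delta\in(0,1)$ and $t=\ln(6/\delta)$, with probability at least $1-\delta$,*
$$|G|\ \le\ 400\,\Psi(p)+54\sqrt{\frac{vt}{n}}+67\,\frac{Lt}{n}.\tag{2}$$
*On the same event, the regularized risk $\varepsilon(\mathbf M)+\sum_jp_j\lambda_j\|M_j\|_F^2$ of $\hat{\mathbf M}$ exceeds its minimum over PSD matrices by at most $\Delta_{\max}^2$ times the right-hand side of (2).*

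The last two terms of (2) have the order of Bernstein's bound for a single set of metrics, the population minimizer. We have not optimized the constants.

To compare with (1), take as in [16] $D_0\le1$, $D=\max_{j\ge1}D_j$ and $\lambda=\min_j\lambda_j$. Hölder's inequality gives $\sum_j\kappa_j^{2/3}p_j^{1/3}\le(\sum_j\kappa_j)^{2/3}$. Hence, for every $p$,
$$\Delta_{\max}^2\Psi(p)\le\min\Big\{\frac{KD^4+1}{\lambda n},\ \Delta_{\max}^2(\rho^{2/3}+\rho)\Big\},\qquad\rho=\frac{\sqrt d\,(KD^2+1)}{\Delta_{\max}\sqrt\lambda\,n}.$$
In particular, for $t\le n$, our bound never exceeds a constant multiple of the one in [16].

*Discussion about learned regions.* Theorem 1 applies directly if the clustering uses an independent set of unlabeled patches. If the regions and the $\lambda_j$ are selected with $T$ from a finite family $\mathcal F$ fixed in advance, a union bound gives (2) for the selected configuration with $t=\ln(6|\mathcal F|/\delta)$. For example, running $K$-means on $T$ and rounding the centers to 8-bit RGB values adds at most $17K$ to $t$. We do not claim that this extension is tight.

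## 4 Tightness of the bound

We assess Theorem 1 against the actual behavior of Algorithm 1, and then against the other available analyses.

### 4.1 A matching lower bound

A lower bound requires that the regions contain enough pairs.

**Definition 1.** *The region $C_j$ is full if there is an orthonormal basis $e_1,\dots,e_d$ such that, for every $k$ and every $0<w\le D_j$, some pair in $C_j$ satisfies $x-x'=we_k$.*

A cluster containing a closed ball of diameter $D_j$ gives a full region. For Voronoi clusters, $C_0$ is full if the input space contains a closed ball of diameter $D_0$ centered in the relative interior of a facet: take a basis with no vector parallel to that facet. Let $\Psi^*=\max_p\Psi(p)$, the maximum being over probability vectors.

**Theorem 2.** *There is a universal constant $c>0$ such that the following holds for all $d$, $K$, $\Delta_{\max}$, $(D_j)$, $(\lambda_j)$ and every fixed partition into full regions.*

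*(a) For every probability vector $p$ with $\min_jnp_j\ge1$, some admissible $P$ with region masses $p$ satisfies $\mathbb EG\ge c\,\Psi(p)$.*

*(b) If $n\ge2(K+1)$ and $e^{-n}\le\delta\le1/512$, some admissible $P$ satisfies, with probability at least $\delta$,*
$$G\ \ge\ c\Big(\Psi^*+\sqrt{\frac{L\ln(1/\delta)}{n}}+\frac{L\ln(1/\delta)}{n}\Big).$$

Under these conditions, Theorems 1 and 2 determine the worst-case expectation and the worst-case tail of the gap up to universal constants.

### 4.2 Comparison with earlier bounds

Suppose that the regions are full and that all $\kappa_j$ equal $\kappa$. Put $N=K+1$ and $s=n/N\ge2$. Since $\omega(\kappa,\cdot)$ is concave, $\Psi^*=\omega(\kappa,s)/s$. When $d\le s$, the worst-case expected gap therefore has three regimes:
$$\sup_P\mathbb EG\ \asymp\ \begin{cases}\kappa^2/s&\text{if }\kappa\le(sd)^{1/4},\\[2pt](\kappa\sqrt d/s)^{2/3}&\text{if }(sd)^{1/4}\le\kappa\le s/\sqrt d,\\[2pt]\kappa\sqrt d/s&\text{if }\kappa\ge s/\sqrt d.\end{cases}$$
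The stability rate is thus the right one only while $\kappa$ is at most of order $(sd)^{1/4}$.

The table lists the complexity term that each method yields for Algorithm 1 in the middle regime, at fixed confidence. Rows two to four are specializations of general results. The example is $d=3$, $N\asymp n^{1/2}$, $\kappa=n^{1/4}$, for which the last two terms of (2) are $O(n^{-3/8})$.

| Analysis | Complexity term | Example |
|---|---|---|
| Perrot et al. [16] | $\kappa^2N\sqrt{\ln(2N)/n}$ | $\sqrt{n\ln n}$ |
| Optimal uniform stability [14, 15] | $\kappa^2N/n$ | $1$ |
| Norm-based Rademacher bound [2] | $\kappa\sqrt{N/n}$ | $1$ |
| Relative deviations by parameter counting [8], logarithms omitted | $\sqrt{\kappa d^2N/n}$ | $n^{-1/8}$ |
| Theorems 1 and 2 | $(\kappa\sqrt d\,N/n)^{2/3}$ | $n^{-1/6}$ |

We also obtain an exact consistency criterion. Along any sequence of such problems, with no restriction on $d$, the worst-case expected normalized gap tends to zero if and only if
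$$\frac{N\kappa\min\{\kappa,\sqrt d\}}{n}\to0 .$$
For fixed $d$, $D$ and $\Delta_{\max}$, this reads $\lambda\gg N^2/n^2$, whereas stability requires $\lambda\gg N/n$.

## 5 Conclusion

We have determined the worst-case generalization gap of the algorithm of [16] on a fixed partition into full regions. Beyond the stability regime lies a two-thirds law, which comes from the nonnegativity of the predicted squared distances. Two questions remain open here. One is the exact rate when $K$-means is run on the training pairs themselves. The other is the effect of dependence between pairs that share a patch.

## References

1. Bartlett, P.L., Bousquet, O., Mendelson, S.: Local Rademacher complexities. Ann. Statist. 33 (2005)
2. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3 (2002)
3. Bellet, A., Habrard, A.: Robustness and generalization for metric learning. Neurocomputing 151 (2015)
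4. Bousquet, O., Elisseeff, A.: Stability and generalization. JMLR 2 (2002)
5. Bousquet, O., Klochkov, Y., Zhivotovskiy, N.: Sharper bounds for uniformly stable algorithms. In: Proc. of COLT (2020)
6. Dewasurendra, P.: The sharp tail of uniform stability. arXiv:2608.24098 (2026)
7. Feldman, V., Vondrák, J.: High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In: Proc. of COLT (2019)
8. Haussler, D.: Decision theoretic generalizations of the PAC model for neural net and other learning applications. Inform. and Comput. 100 (1992)
9. Jin, R., Wang, S., Zhou, Y.: Regularized distance metric learning: theory and algorithm. In: Proc. of NIPS (2009)
10. Kanade, V., Rebeschini, P., Vaškevičius, T.: Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461 (2022)
11. Kawaguchi, K., Deng, Z., Luh, K., Huang, J.: Robustness implies generalization via data-dependent generalization bounds. In: Proc. of ICML (2022)
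12. Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. In: Proc. of COLT (2015)
13. Meir, R., Zhang, T.: Generalization error bounds for Bayesian mixture algorithms. JMLR 4 (2003)
14. Nguyen-Cung, T., Nguyen, B.T.: Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870 (2026)
15. Nguyen-Cung, T., Nguyen, B.T.: Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677 (2026)
16. Perrot, M., Habrard, A., Muselet, D., Sebban, M.: Modeling perceptual color differences by local metric learning. In: Proc. of ECCV (2014)
17. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Comm. Math. Phys. 16 (1970)
18. Sridharan, K., Shalev-Shwartz, S., Srebro, N.: Fast rates for regularized objectives. In: Proc. of NIPS (2008)
19. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012)
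20. Verma, N., Branson, K.: Sample complexity of learning Mahalanobis distance metrics. In: Proc. of NIPS (2015)
21. Xu, H., Mannor, S.: Robustness and generalization. Machine Learning 86 (2012)
22. Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. 1 (1991)

---

# Supplementary Material

## 1 Overview of the supplementary material

Section 2.1 proves Lemma 1 and derives the price of one region. Section 2.2 proves Theorem 1, and Section 3 proves Theorem 2. Auxiliary statements carry letters. Besides textbook inequalities, we use two published results.

**Proposition A (Trace inequality, [19, Lemma 3.4]).** *For independent bounded random symmetric matrices $X_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$

**Proposition B (Ledoux–Talagrand contraction, in the form of [13]).** *For bounded real functions $f_0,\dots,f_m$ on a common set and 1-Lipschitz maps $\varphi_i:\mathbb R\to\mathbb R$,*
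$$\mathbb E\sup\Big[f_0+\sum_{i=1}^m\xi_i\varphi_i(f_i)\Big]\le\mathbb E\sup\Big[f_0+\sum_{i=1}^m\xi_if_i\Big].$$

**Normalization.** In region $j$, set
$$u=\frac{x-x'}{(\lambda_j\Delta_{\max}^2)^{1/4}},\qquad y=\frac{\Delta E^2}{\Delta_{\max}^2},$$
and use $\sqrt{\lambda_j}M/\Delta_{\max}$ as the new matrix variable, again called $M$. After division by $\Delta_{\max}^2$, the loss is $\ell_M(z)=|u^TMu-y|$ and the regularizer is $\|M\|_F^2$. Admissibility becomes $\|u\|^2\le\kappa_j$ and $y\in[0,1]$.

We work in these units from now on, and all examples are assumed to satisfy these constraints. Matrix norms and inner products are Frobenius. We write $Pf$ and $P_nf$ for the true and empirical means of $f$.

## 2 Theoretical analysis

### 2.1 Complexity bound per region $C_j$

*Proof of Lemma 1.* Let
$$Z=\sum_i\xi_iu_iu_i^T,\qquad S=\sum_iu_iu_i^T,\qquad A=S+\frac{\kappa}{\alpha^2}I,\qquad W_*=(M^*)^{1/2}.$$
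With $(\cdot)_+$ denoting the positive part of a symmetric matrix, define
$$X=\|(Z-\alpha S)_+\|+\frac{\kappa\sqrt d}{\alpha},\qquad Y=\frac1\alpha\|A^{-1/2}ZW_*\|^2 .$$

*Step 1: square roots.* Fix $M\succeq0$, and put $W=M^{1/2}$, $H=W-W_*$ and $V=M-M^*$. Then $2V=H(W+W_*)+(W+W_*)H$. If $e$ is a unit eigenvector of $H$ with eigenvalue $\mu$, it follows that
$$|e^TVe|=|\mu|\,(e^TWe+e^TW_*e)\ge|\mu|\,|e^THe|=\mu^2 .$$
Summing the squares over an eigenbasis gives the first inequality below. The second follows from $\|Hu_i\|^2\le2\|Wu_i\|^2+2\|W_*u_i\|^2$:
$$\|H^2\|\le\|V\|,\qquad\langle S,H^2\rangle\le2\langle S,M+M^*\rangle.\tag{3}$$

*Step 2: the inequality.* Since $V=H^2+HW_*+W_*H$, we have $\langle Z,V\rangle=\langle Z,H^2\rangle+2\operatorname{tr}(HZW_*)$. The two terms satisfy
$$\langle Z,H^2\rangle\le\alpha\langle S,H^2\rangle+\|(Z-\alpha S)_+\|\,\|H^2\|,\tag{4.1}$$
$$2\operatorname{tr}(HZW_*)=2\langle A^{1/2}H,A^{-1/2}ZW_*\rangle\le\alpha\langle S,H^2\rangle+\frac\kappa\alpha\operatorname{tr}H^2+Y.\tag{4.2}$$
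Inequality (4.1) uses $H^2\succeq0$, and (4.2) uses $2ab\le\alpha a^2+b^2/\alpha$. We add them, and apply $\operatorname{tr}H^2\le\sqrt d\|H^2\|$ and (3). This gives the inequality of the lemma.

*Step 3: the moments.* The signs are orthonormal, and $u_i^TA^{-1}u_i\le\alpha^2$. Hence
$$\mathbb EY=\frac1\alpha\sum_i(u_i^TA^{-1}u_i)(u_i^TM^*u_i)\le\alpha\sum_iu_i^TM^*u_i .$$
Let $\tau=2\alpha/\kappa$ and $X_i=\tau(\xi_i-\alpha)u_iu_i^T$. Each eigenvalue of $\mathbb Ee^{X_i}$ equals $1$ or $e^{-\alpha w}\cosh w$, where $w=\tau\|u_i\|^2\le2\alpha$. Since $\cosh w\le e^{w^2/2}$, these are at most 1. Proposition A gives $\mathbb E\operatorname{tr}e^{\tau(Z-\alpha S)}\le d$.

For every real $\mu$ we have $\mu_+^2\le4e^{\tau\mu}/(e\tau)^2$. Therefore $\mathbb E\|(Z-\alpha S)_+\|^2\le\kappa^2d/(e\alpha)^2$, and $\mathbb EX^2\le(1+1/e)^2\kappa^2d/\alpha^2\le2\kappa^2d/\alpha^2$. ∎

We next locate the minimizers. Let $R_j=\min\{1,\kappa_j\}$ and $\mathcal M_j=\{M\succeq0:\|M\|^2\le R_j^2/2\}$. PSD matrices have nonnegative inner products, so $\mathcal M_j$ has diameter at most $R_j\le1$.

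**Lemma A.** *Let $Q$ be a distribution of examples in $C_j$, and let $M_Q$ minimize $F_Q(M)=Q\ell_M+\|M\|^2$ over $M\succeq0$. Then $F_Q(M_Q)\le1$, $M_Q\in\mathcal M_j$, and for all $M\succeq0$,*
$$\|M-M_Q\|^2\le F_Q(M)-F_Q(M_Q),\qquad Q\big[u^T(M+M_Q)u\big]\le4+F_Q(M)-F_Q(M_Q).$$

*Proof.* We have $F_Q(M_Q)\le F_Q(0)\le1$. The first displayed inequality is strong convexity. At $M=0$ it gives $2\|M_Q\|^2\le Q\ell_0-Q\ell_{M_Q}\le\min\{1,\kappa_j\|M_Q\|\}$, so $M_Q\in\mathcal M_j$. Finally, $u^TMu\le\ell_M+1$. The left side of the second inequality is thus at most $2+F_Q(M)+F_Q(M_Q)$, and we use $F_Q(M_Q)\le1$. ∎

Regions with $p_j=0$ play no role in the upper bound, and we discard them. Let $M_j^*$ be the minimizer for $Q=P(\cdot\mid C_j)$. Put $s_j=np_j$ and $\omega_j=\omega(\kappa_j,s_j)$. For $M\in\mathcal M_j$, an example $z$ in $C_j$ and $\eta\in\{0,1\}$, define
$$g^\eta_M(z)=\ell_M(z)-\ell_{M_j^*}(z)+\eta\big(\|M\|^2-\|M_j^*\|^2\big),\qquad h_M(z)=u^T(M+M_j^*)u .$$
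The loss difference is at most $\min\{\kappa_j,h_M(z)\}$ in absolute value. The difference of squared norms is at most $1/2$ in absolute value. Hence
$$(g_M^\eta)^2\le2\kappa_jh_M+\tfrac12.\tag{5}$$

**Lemma B (Price of a region).** *There are $\alpha_j\in[0,1/40]$ and $\nu_j\in[0,\kappa_j]$, depending only on $(\kappa_j,s_j,d)$, with $s_j\alpha_j\le\omega_j$ and $s_j\nu_j\le\omega_j$, such that the following holds. Let*
$$\pi_M(z)=\tfrac18\|M-M_j^*\|^2+5\alpha_jh_M(z)+\nu_j .$$
*For every $m\ge0$, all examples $z_1,\dots,z_m$ in $C_j$ and $\eta\in\{0,1\}$,*
$$\mathbb E_\xi\sup_{M\in\mathcal M_j}\Big[\sum_{i=1}^m\big(\xi_ig_M^\eta(z_i)-\pi_M(z_i)\big)-\frac{s_j}{16}\|M-M_j^*\|^2\Big]\le65\,\omega_j .$$

*Proof.* We drop the index $j$ and write $V=M-M^*$. For $m=0$ the supremum is 0, so assume $m\ge1$.

We spend $\frac m{16}\|V\|^2$ of the penalty on the squared norms. Their difference is at most $\sqrt2R\|V\|$ in absolute value, so they contribute at most
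$$\mathbb E\sup_{w\ge0}\Big[\sqrt2R\,\Big|\sum_i\xi_i\Big|\,w-\frac m{16}w^2\Big]=8R^2\le8\omega .$$
The last step uses $R^2\le\min\{\kappa^2,\kappa\}\le\omega$.

The loss difference at $z_i$ is a 1-Lipschitz function of $u_i^TVu_i$. By Proposition B, the remaining terms contribute at most
$$\Omega=\mathbb E\sup_{M\in\mathcal M}\Big[\langle Z,V\rangle-5\alpha\sum_ih_M(z_i)-m\nu-\frac{m+s}{16}\|V\|^2\Big],$$
where $Z=\sum_i\xi_iu_iu_i^T$ satisfies $\mathbb E\|Z\|^2\le m\kappa^2$. We show that $\Omega\le57\omega$, according to the term that attains the minimum in $\omega$.

*Case $\omega=\kappa^2$.* Take $\alpha=\nu=0$. Then $\Omega\le4\,\mathbb E\|Z\|^2/(m+s)\le4\omega$.

*Case $\omega=\kappa\sqrt{1+s}$.* Take $\alpha=0$ and $\nu=\kappa/\sqrt{1+s}$. Since $\|V\|\le1$, we get $\Omega\le\kappa\sqrt m-m\nu\le\omega/4$.

*Case $\omega=s(\rho^{2/3}+\rho)$, where $\rho=\kappa\sqrt d/s$.* Take $\nu=0$ and $\alpha=\min\{1/40,\rho^{2/3}\}$. By Lemma 1,
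$$\langle Z,V\rangle-5\alpha\sum_ih_M(z_i)\le X\|V\|+\Big(Y-\alpha\sum_iu_i^TM^*u_i\Big).$$
The bracket does not depend on $M$ and has nonpositive mean. Using either the quadratic penalty or $\|V\|\le1$, we get
$$\Omega\le\min\Big\{\frac{4\,\mathbb EX^2}{s},\ \mathbb EX\Big\}\le\min\Big\{\frac{8s\rho^2}{\alpha^2},\ \frac{\sqrt2\,s\rho}{\alpha}\Big\}.$$
This is at most $8s\rho^{2/3}$ if $\alpha=\rho^{2/3}$, and at most $57s\rho$ if $\alpha=1/40$.

In all three cases, $s\alpha\le\omega$ and $s\nu\le\omega$. ∎

### 2.2 Generalization bound for Algorithm 1

The bound of Lemma B does not depend on $m$. This lets us treat all the regions in a single concentration argument. The next lemma is a convex infimum-convolution inequality of the kind introduced by Maurey [22]. We include a proof of the form we need.

**Lemma C.** *For every nonempty bounded set of pairs $(a,b)\in\mathbb R^n\times\mathbb R$,*
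$$\ln\mathbb E\exp\sup_{(a,b)}\big[\langle\xi,a\rangle-b-\|a\|^2\big]\le\mathbb E\sup_{(a,b)}\big[\langle\xi,a\rangle-b\big].$$

*Proof.* First let $n=1$. We may assume that the set is closed. Let $A_\pm=\sup[\pm a-b-a^2]$, and assume by symmetry that $w=(A_+-A_-)/2\ge0$. If $(a,b)$ attains $A_+$, then $A_-\ge A_+-2a$, so $a\ge w$. The left side of the lemma equals $\frac12(A_++A_-)+\ln\cosh w$. The right side is at least $\frac12(A_++a^2)+\frac12A_-$. We conclude with $\ln\cosh w\le w^2/2\le a^2/2$.

For general $n$, let
$$\Phi_k=\mathbb E_{\xi_1,\dots,\xi_k}\sup_{(a,b)}\Big[\langle\xi,a\rangle-b-\sum_{i>k}a_i^2\Big].$$
Fix $k\ge1$ and $\xi_{k+1},\dots,\xi_n$, and let $\mathbb E'$ average over $\xi_1,\dots,\xi_{k-1}$. To each map from $(\xi_1,\dots,\xi_{k-1})$ to pairs $(a,b)$ of the set, associate
$$\bar a=\mathbb E'a_k,\qquad\bar b=\mathbb E'\Big[b+\sum_{i>k}a_i^2-\sum_{i\ne k}\xi_ia_i\Big].$$
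With suprema taken over all such maps,
$$\Phi_{k-1}=\sup[\xi_k\bar a-\bar b-\mathbb E'a_k^2]\le\sup[\xi_k\bar a-\bar b-\bar a^2],\qquad\Phi_k=\mathbb E_{\xi_k}\sup[\xi_k\bar a-\bar b].$$
The case $n=1$ gives $\mathbb E_{\xi_k}e^{\Phi_{k-1}}\le e^{\Phi_k}$. Iterating gives $\mathbb Ee^{\Phi_0}\le e^{\Phi_n}$, as claimed. ∎

**Lemma D (Offset deviation bound).** *Consider a uniformly bounded family of triples $(g,\pi,b)$, where $g,\pi$ are measurable functions of an example and $b\in\mathbb R$, depending continuously on a parameter in a compact metric space. Suppose that for all $z_1,\dots,z_n$,*
$$\mathbb E_\xi\sup\Big[\sum_i\big(\xi_ig(z_i)-\pi(z_i)\big)-b\Big]\le B .$$
*For $\theta\ge0$, let*
$$\zeta_\theta=\sup\big[n(P-P_n)g-n(P+P_n)(\pi+\theta g^2)-2b\big].$$
*Then $\mathbb E\zeta_0\le2B$, and $\Pr[\zeta_\theta>2B+2t/\theta]\le e^{-t}$ for all $\theta,t>0$. The same holds with every $g$ replaced by $-g$.*

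*Proof.* Write $\pi_\theta=\pi+\theta g^2$ and $\Lambda_\theta=\sup[\sum_i(\xi_ig(z_i)-\pi_\theta(z_i))-b]$. Let $\varphi$ be convex and nondecreasing, and let $(z_i')$ be an independent copy of the sample. Then
$$\mathbb E\varphi(\zeta_\theta)\le\mathbb E\varphi\Big(\sup\Big[\sum_i\Big(\xi_i\big(g(z_i')-g(z_i)\big)-\pi_\theta(z_i')-\pi_\theta(z_i)\Big)-2b\Big]\Big)\le\mathbb E\varphi(2\Lambda_\theta).$$
The first step is Jensen's inequality, followed by exchanging $z_i$ and $z_i'$ whenever $\xi_i=-1$. The second bounds the supremum by a sum of two variables distributed as $\Lambda_\theta$, and uses convexity.

Taking $\varphi(w)=w$ and $\theta=0$ gives the first claim. For $\theta>0$, Lemma C with $a_i=\theta g(z_i)$ gives $\mathbb E_\xi e^{\theta\Lambda_\theta}\le e^{\theta B}$. Hence $\mathbb Ee^{\theta\zeta_\theta/2}\le e^{\theta B}$, and Markov's inequality gives the tail bound. Finally, the hypothesis is invariant under $g\mapsto-g$. ∎

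We can now prove the main theorem.

*Proof of Theorem 1.* Write $\Psi=\Psi(p)$. To each $\mathbf M\in\prod_j\mathcal M_j$ associate the triple
$$g^\eta_{\mathbf M}(z)=g^\eta_{M_J}(z),\qquad\pi_{\mathbf M}(z)=\pi_{M_J}(z),\qquad b_{\mathbf M}=\frac1{16}\sum_js_j\|M_j-M_j^*\|^2 .$$
The supremum in the hypothesis of Lemma D splits over the regions. By Lemma B, this hypothesis holds with $B=65n\Psi$. We use three families, given by $g^1$, $g^0$ and $-g^0$, each with its own variable $\zeta_\theta$.

*Step 1: a deterministic inequality.* Let $\hat p_j=n_j/n$. Let $F_j$ and $\hat F_j$ be the objectives of Lemma A for $P(\cdot\mid C_j)$ and for the empirical distribution of $T_j$. Define
$$\mathcal E_j=F_j(\hat M_j)-F_j(M_j^*),\qquad\hat{\mathcal E}_j=\hat F_j(M_j^*)-\hat F_j(\hat M_j),\qquad\mathcal E=\sum_j(p_j\mathcal E_j+\hat p_j\hat{\mathcal E}_j),$$
with $\hat{\mathcal E}_j=0$ if $n_j=0$. All these quantities are nonnegative. With $\ell^*(z)=\ell_{M_J^*}(z)$, we have
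$$\mathcal E=(P-P_n)g^1_{\hat{\mathbf M}},\qquad G=(P-P_n)g^0_{\hat{\mathbf M}}+(P-P_n)\ell^*.\tag{6}$$

Fix $0\le\theta\le1/(16L)$, and put $\beta_j=5\alpha_j+2\theta\kappa_j\le1/4$ and $V_j=\hat M_j-M_j^*$. Lemma A, applied to both objectives, shows that $\hat M_j\in\mathcal M_j$ and that
$$(P+P_n)\|V_J\|^2\le\mathcal E,\qquad(P+P_n)\big[\beta_Jh_{\hat M_J}\big]\le4(P+P_n)\beta_J+\frac{\mathcal E}4.\tag{7}$$
Let $\chi=4\beta_J+\nu_J$, a function with values in $[0,L]$. For each $g\in\{g^1_{\hat{\mathbf M}},\,g^0_{\hat{\mathbf M}},\,-g^0_{\hat{\mathbf M}}\}$,
$$(P-P_n)g\le(P+P_n)\Big[\tfrac18\|V_J\|^2+\beta_Jh_{\hat M_J}+\nu_J+\tfrac\theta2\Big]+\tfrac18P\|V_J\|^2+\frac{\zeta_\theta}n\tag{8.1}$$
$$\le\frac{\mathcal E}2+(P+P_n)\chi+\theta+\frac{\zeta_\theta}n.\tag{8.2}$$
Inequality (8.1) comes from the definition of $\zeta_\theta$ and from (5). Inequality (8.2) comes from (7). The bounds on $\alpha_j$ and $\nu_j$ in Lemma B also give
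$$P\chi\le21\Psi+8\theta(v-1).\tag{9}$$

*Step 2: the expectation.* Take $\theta=0$. By (8.2), (9) and Lemma D,
$$\mathbb E(P-P_n)g\le\tfrac12\mathbb E\mathcal E+42\Psi+130\Psi .$$
The choice $g=g^1_{\hat{\mathbf M}}$ gives $\mathbb E\mathcal E\le344\Psi$. Since $(P-P_n)\ell^*$ has mean zero, the other two choices and (6) give $|\mathbb EG|\le344\Psi$.

*Step 3: the tail.* Take $\theta=\min\{1/(16L),\sqrt{t/(nv)}\}$. We use the following events.

- By Lemma D, the three variables $\zeta_\theta$ are all at most $130n\Psi+2t/\theta$, except with probability at most $3e^{-t}$.
- Since $e^w\le1+2w$ on $[0,1]$, we have $Pe^{\chi/L}\le e^{2P\chi/L}$. Hence $P_n\chi\le2P\chi+Lt/n$, except with probability at most $e^{-t}$.
- On $C_j$, the loss $\ell^*$ lies in $[0,1+\kappa_j]$ and has conditional mean at most 1, so $P(\ell^*)^2\le v$. Bernstein's inequality gives $|(P-P_n)\ell^*|\le\sqrt{2vt/n}+Lt/n$, except with probability at most $2e^{-t}$.

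With probability at least $1-6e^{-t}=1-\delta$, they all hold. Then (8.2) and (9) give $(P-P_n)g\le\mathcal E/2+\Gamma$ for the three choices of $g$, where
$$\Gamma=193\Psi+24\theta v+\frac{2t}{\theta n}+\frac{Lt}n\le193\Psi+26\sqrt{\frac{vt}n}+33\frac{Lt}n .$$
The first choice gives $\mathcal E\le2\Gamma$. The other two then give $|(P-P_n)g^0_{\hat{\mathbf M}}|\le2\Gamma$, and (2) follows from (6). Finally, the normalized excess regularized risk is $\sum_jp_j\mathcal E_j\le\mathcal E\le2\Gamma$. ∎

## 3 Lower bounds

In normalized units, a full region contains examples with $u=\sqrt a\,e_k$ for every $k\le d$ and every $0<a\le\kappa_j$. Our distributions mix short pairs of target 1 with long pairs of target 0. We begin with two standard anti-concentration facts.

**Lemma E.** *(i) Let $H$ be a sum of independent centered variables, with variance $\sigma^2>0$. If each summand is at most $\sigma$ in absolute value, then $\Pr[H\ge\sigma/8]\ge1/64$.*

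*(ii) Let $\hat q$ be the mean of $n$ independent Bernoulli variables of parameter $q\le1/2$. If $5\le t\le2nq$, then $\Pr\big[q-\hat q\ge\frac1{60}\sqrt{qt/n}\big]\ge e^{-t}$.*

*Proof.* (i) We have $\mathbb EH^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|H|\ge\sigma/2$, so $\mathbb EH_+\ge\sigma/4$. We conclude with $\mathbb EH_+\le\sigma/8+\sigma\Pr[H\ge\sigma/8]^{1/2}$.

(ii) Split the variables into $k=\lfloor t/5\rfloor\ge t/10$ blocks of size at least $\lfloor n/k\rfloor$. Since $n\ge t\ge 5k$, this size is at least $4n/(5k)\ge4n/t$. Each block sum thus has variance at least $2nq/t\ge1$. By (i), with probability at least $64^{-k}\ge e^{-t}$, every block sum is at least $\frac18\sqrt{2nq/t}$ below its mean. The total deficit is then at least $\sqrt{2nqt}/80\ge\sqrt{nqt}/60$. ∎

The next lemma accounts for the term $\Psi$.

**Lemma F.** *Assume that the regions are full and that $\min_jnp_j\ge1$. Some admissible $P$ with region masses $p$ satisfies*
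$$\mathbb EG\ge2^{-22}\Psi(p)\qquad\text{and}\qquad\Pr\Big[G\ge2^{-23}\Psi(p)-\frac{12}{\sqrt n}\Big]\ge\frac1{512}.$$

*Proof. Step 1: the distribution.* Fix a region $j$, write $\kappa=\kappa_j$ and $s=np_j$, and define
$$r=\min\{d,\lfloor s\rfloor\},\quad\gamma=\min\Big\{\kappa,\frac s{\sqrt r}\Big\},\quad a=\min\Big\{\gamma,\Big(\frac{sr}\gamma\Big)^{1/3}\Big\},\quad q=\frac a{a+\gamma},\quad\sigma^2=\frac{sa\gamma}r .$$
Thus $q\le1/2$ and $q\gamma=(1-q)a$. Conditionally on $C_j$, draw $k$ uniformly from $\{1,\dots,r\}$. With probability $q$, output the *long* example $(u,y)=(\sqrt\kappa e_k,0)$. Otherwise, output the *short* example $(\sqrt ae_k,1)$.

We claim that
$$\omega(\kappa,s)\le2a\kappa.\tag{10}$$
Suppose first that $\gamma=\kappa$, so that $a\kappa=\min\{\kappa^2,(\kappa^2rs)^{1/3}\}$.

- If $r=d$, then $\kappa\sqrt d\le s$, so the third term of $\omega$ is at most $2(\kappa^2rs)^{1/3}$.
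- If $r=\lfloor s\rfloor\ge s/2$, then $\kappa^4\le s^4/r^2\le8rs$, so $\kappa^2\le2(\kappa^2rs)^{1/3}$.

Suppose next that $\gamma<\kappa$, so that $a=\sqrt r$.

- If $r=d$, then $s<\kappa\sqrt d$, so the third term of $\omega$ is at most $2\kappa\sqrt r$.
- If $r=\lfloor s\rfloor$, the second term of $\omega$ is at most $\kappa\sqrt{3r}$.

This proves (10).

*Step 2: the output of the algorithm.* Let $N^+_{jk}$ and $N^-_{jk}$ count the short and long training examples of region $j$ in direction $k$. Put $H_{jk}=aN^+_{jk}-\kappa N^-_{jk}$. Then
$$\mathbb EH_{jk}=-\frac{sq}r(\kappa-\gamma)\le0 .$$
The loss depends only on the first $r$ diagonal entries of $M$ in the basis $(e_k)$. Setting the other entries to zero preserves positive semi-definiteness and does not increase the norm, so these entries vanish in $\hat M_j$.

If $n_j>0$, the objective as a function of the $k$-th diagonal entry $\mu$ equals a constant plus $\mu^2-\mu H_{jk}/n_j$ on $[0,1/a]$, and it increases beyond $1/a$. The $k$-th entry of $\hat M_j$ is therefore
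$$\mu_{jk}=\min\Big\{\frac1a,\ \frac{(H_{jk})_+}{2n_j}\Big\},$$
with $\mu_{jk}=0$ if $n_j=0$. The loss is then $y-a\mu_{jk}$ on short examples and $y+\kappa\mu_{jk}$ on long ones. Hence
$$G=(P-P_n)y+U,\qquad U=\frac1n\sum_{j,k}(H_{jk}-\mathbb EH_{jk})\,\mu_{jk}.\tag{11}$$
Every term of $U$ is nonnegative, because $\mu_{jk}>0$ implies $H_{jk}>0\ge\mathbb EH_{jk}$.

*Step 3: each term is large with constant probability.* Drop the indices $j,k$. We show that, with probability at least $1/64$,
$$H\ge\frac\sigma8\qquad\text{and}\qquad H-\mathbb EH\ge\frac\kappa\gamma\cdot\frac\sigma8.\tag{12}$$

If $\gamma=\kappa$, then $H$ is a sum of $n$ independent centered variables bounded by $\gamma$. Its variance is $\frac sr\big(q\gamma^2+(1-q)a^2\big)=\sigma^2$. The inequalities $r\le s$ and $\gamma\le s/\sqrt r$ imply $a\ge\gamma r/s$, that is, $\sigma\ge\gamma$. Lemma E(i) gives (12).

If $\gamma<\kappa$, then $a=\sqrt r$, $\sigma=\gamma=s/\sqrt r$ and $\mathbb EN^-=sq/r=s/(r+s)\in[1/2,1]$. Since $1-w\ge4^{-w}$ on $[0,1/2]$, we have $\Pr[N^-=0]\ge1/4$. Given $N^-=0$, the count $N^+$ is binomial with mean at least $s/(2r)\ge1/2$, so its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, $N^+\ge s/(4r)$ with conditional probability at least $1/12$. Thus, with probability at least $1/48$,
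$$H\ge\frac\gamma4\qquad\text{and}\qquad H-\mathbb EH\ge\frac\gamma4+\frac{\kappa-\gamma}2\ge\frac\kappa4 .$$
This again gives (12).

Let $E_{jk}$ be the event that (12) holds and $n_j\le128s$. By Markov's inequality, $\Pr[E_{jk}]\ge1/128$. The bound $a^3\le sr/\gamma$ gives $\sigma/s\le1/a$. So on $E_{jk}$ we have $\mu_{jk}\ge2^{-11}\sigma/s$, and by (10),
$$(H_{jk}-\mathbb EH_{jk})\,\mu_{jk}\ge2^{-14}\,\frac{\kappa\sigma^2}{\gamma s}=2^{-14}\,\frac{a\kappa}r\ge2^{-15}\,\frac{\omega(\kappa,s)}r .$$

*Step 4: summation.* We have shown that $U\ge U'=\sum_{j,k}w_{jk}\mathbf 1_{E_{jk}}$, for deterministic nonnegative weights of total $w=2^{-15}\Psi(p)$. By (11), $\mathbb EG\ge\mathbb EU'\ge w/128$. Since $U'\le w$, this also gives $\Pr[U'\ge w/256]\ge1/256$. Finally, Chebyshev's inequality gives $\Pr[(P-P_n)y<-12/\sqrt n]\le1/576$, and $1/256-1/576\ge1/512$. ∎

It remains to account for the terms that depend on the confidence.

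**Lemma G.** *Assume that the regions are full and that $5\le t\le n$. Some admissible $P$ satisfies $G\ge c_0\big(\sqrt{Lt/n}+Lt/n\big)$ with probability at least $e^{-t}$, where $c_0>0$ is universal.*

*Proof.* Put all the mass in a region whose parameter is $\kappa=L-1$.

Suppose that $L<8$. Take $u=\sqrt\kappa e_1$ and $y$ uniform on $\{0,1\}$, and let $\hat q=P_ny$. If $\hat q\le1/2$, the algorithm returns 0 and $G=1/2-\hat q$. By Lemma E(ii), $G\ge\frac1{60}\sqrt{t/(2n)}$ with probability at least $e^{-t}$. This suffices, since $L<8$ and $t\le n$.

Suppose now that $L\ge8$. Take $(u,y)=(\sqrt\kappa e_1,0)$ with probability $q$, and $(e_1,1)$ otherwise. Let $\hat q$ be the frequency of the first example. As in Step 2 above, the output is $\mu e_1e_1^T$ with $\mu=(1-L\hat q)_+/2$. Hence
$$G=(q-\hat q)(L\mu-1)\ge\frac L8(q-\hat q)\qquad\text{whenever }\hat q\le\min\Big\{q,\frac1{2L}\Big\}.$$

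- If $Lt\le n$, choose $q=1/(2L)$. By Lemma E(ii), $G\ge\frac1{480}\sqrt{Lt/(2n)}$ with probability at least $e^{-t}$.
- If $Lt>n$, choose $q=t/(2n)\le1/2$. Then $\hat q=0$ with probability at least $4^{-nq}\ge e^{-t}$, and in that case $G\ge Lt/(16n)$.

In both cases, the term obtained is the larger of $\sqrt{Lt/n}$ and $Lt/n$, up to a constant. ∎

*Proof of Theorem 2.* Part (a) is the first claim of Lemma F.

For part (b), let $t=\ln(1/\delta)\in[5,n]$ and $B=\sqrt{Lt/n}+Lt/n\ge1/\sqrt n$. Let $p$ attain $\Psi^*$, and set $p_j'=\frac12\big(p_j+\frac1{K+1}\big)$. Then $np_j'\ge1$. The function $\omega(\kappa,\cdot)$ is nondecreasing and satisfies $\omega(\kappa,s/2)\ge\omega(\kappa,s)/2$, so $\Psi(p')\ge\Psi^*/2$.

If $2^{-24}\Psi^*\ge24B$, Lemma F applied to $p'$ gives $G\ge2^{-25}\Psi^*$ with probability at least $1/512\ge\delta$. Otherwise, Lemma G gives $G\ge c_0B$ with probability at least $\delta$. In either case, the lower bound is at least a universal multiple of $\Psi^*+B$. ∎
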